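# Closed-Form Solutions and Chattering in the System-Optimal Coordination of Connected and Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-optimal controls for connected and automated vehicles (CAVs) under a speed-dependent rear-end constraint have been derived for one vehicle at a time, by piecing arcs together. In this paper, we determine when the optimum of the whole system has such a form. We consider a lane of double integrators that jointly minimize their weighted control energy under speed, control, and positive time-headway constraints. The lane may contain human-driven vehicles (HDVs), modeled by prescribed piecewise exponential-polynomial trajectories. Suppose that no HDV directly follows two consecutive CAVs, as is the case at full penetration. Then, for every feasible schedule, the optimum consists of finitely many explicit arcs, and their number is bounded independently of the schedule. If an HDV does follow two CAVs and the control zone can hold all three, then for a nonempty open set of strictly feasible data a safety constraint becomes active infinitely many times. This happens although no constraint has order greater than two.

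## I. Introduction

Vehicles that communicate can cross an intersection without traffic lights. In a widely used framework, an upper level assigns an exit time to each CAV, and a lower level finds the acceleration of least $L^2$-norm that meets it [2]. Malikopoulos and Zhao [1] included a safe distance that grows with speed. They construct the trajectory of a CAV by adding constrained arcs until no constraint is violated, with the trajectory of the preceding vehicle taken as given. They close by asking about partial penetration of CAVs.

The one-vehicle problem with a speed-dependent safe distance was also studied in [3]–[5]. Without the rear-end constraint, its solution has at most three arcs, which are known explicitly [6], [7]. Much less is known when the vehicles are optimized together, so that a vehicle may spend energy to save that of its followers. Joshi et al. [8] showed that sequential and joint optimization agree for an objective that keeps vehicles close to the intersection. Kamm et al. [9] proved that the minimum-energy motion of two robots has finitely many contacts, for a fixed separation and no speed or control bounds. The general theory in [10] assumes linearly independent active constraints, which can fail here, and takes finiteness of the junction points as a hypothesis. Constraints of order three have irregular junctions [11], and Robbins [12] showed that they can cause *chattering*, that is, infinitely many junction points in finite time.

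In this paper, we treat the joint problem for any number of vehicles, with all the constraints of [1], positive time headways, and prescribed HDV trajectories. Theorem 1 gives a solution with a bounded number of explicit arcs whenever the order CAV, CAV, HDV does not occur from front to back. It needs no constraint qualification. Theorem 2 shows that this order produces chattering on an open set of data, provided that the zone can hold the three vehicles. The reason is that two CAVs at the minimum safe distance move as one system of order three. For such data, no procedure that pieces together finitely many arcs reaches the optimum.

The paper proceeds as follows. Section II states the problem. Section III derives the closed-form solution, Section IV proves the chattering result, and Section V discusses limitations.

## II. Problem Formulation

### A. Vehicle Model, Constraints, and Assumptions

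Once the schedule is fixed, different lanes do not interact. We therefore consider one lane with control zone $[0,L]$ and vehicles $1,\dots,N$, numbered from front to back. Vehicle $i$ is in the zone during $I_i=[t_i^0,t_i^f]\subset[0,T]$. A CAV obeys

$$\dot p_i=v_i,\quad \dot v_i=u_i,\qquad p_i(t_i^0)=0,\quad v_i(t_i^0)=v_i^0,\quad p_i(t_i^f)=L, \tag{1}$$

$$u_{i,\min}\le u_i\le u_{i,\max},\qquad v_{\min}\le v_i\le v_{\max}, \tag{2}$$

where $u_{i,\min}<0<u_{i,\max}$ and $0\le v_{\min}<v_{\max}$. Whenever vehicle $i-1$ or vehicle $i$ is a CAV, we impose

$$w_i:=p_{i-1}-p_i-\gamma_i-\rho_iv_i\ge0\quad\text{on } I_{i-1}\cap I_i. \tag{3}$$

Here $\gamma_i\ge0$ is the standstill distance and $\rho_i>0$ is the time headway. The reaction constant of [1] is absorbed in these parameters. We write $\rho_*=\min_i\rho_i$ and $D=d/dt$. An *exponential polynomial* is a solution of a homogeneous linear differential equation with constant coefficients.

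**Assumption 1.** The trajectory of each HDV is prescribed, is $C^1$, and consists of finitely many exponential polynomials.

### B. The Joint Optimal Control Problem

Given weights $\alpha_i>0$, the problem is

$$\min\ \frac12\sum_{i\text{ CAV}}\alpha_i\int_{I_i}u_i^2\,dt\quad\text{subject to (1)–(3)}. \tag{4}$$

If (4) is feasible, it has a unique solution by strict convexity.

A constraint is *settled* on an open interval if it is active throughout or inactive throughout. An *arc* is an open interval on which no vehicle enters or exits, all constraints are settled, and all trajectories are exponential polynomials. The solution *has at most $K$ arcs* if $K$ arcs cover all but finitely many points of $[0,T]$.

The problem is *strictly feasible* if some admissible trajectory satisfies all inequalities with a positive margin. In that case, the convex multiplier rule [16, Ch. 8] gives nonnegative measures $\mu_i,\eta_i^+,\eta_i^-$, carried by $\{w_i=0\}$, $\{v_i=v_{\max}\}$, and $\{v_i=v_{\min}\}$ respectively, such that

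$$u_i=\operatorname{sat}(\lambda_i),\qquad \alpha_i\ddot\lambda_i=\mu_{i+1}-\mu_i+D(\rho_i\mu_i+\eta_i^+-\eta_i^-) \tag{5}$$

in the sense of distributions. Here sat is the projection onto $[u_{i,\min},u_{i,\max}]$, and the multiplier of an absent constraint is zero. The rule also holds on a subinterval with the states fixed at both ends.

## III. Analytical Solution of the Joint Problem

**Theorem 1.** *Let Assumption 1 hold, and suppose that no HDV directly follows two consecutive CAVs. There is a number $K$, independent of the entry times, entry speeds, and exit times of the CAVs, such that the solution of (4) has at most $K$ arcs whenever (4) is feasible. On each arc it is given by the formulas of Section III-D. If all vehicles are CAVs, then*

$$K\le(1+T/\rho_*)\,(2N)^{CN^2},$$

*where $C$ depends only on $\max\rho_i/\rho_*$ and $\max\alpha_i/\min\alpha_i$.*

We first cut $[0,T]$ at all entry and exit times and at the breakpoints of the HDVs. On each resulting interval $J$, the CAVs in the zone form maximal *blocks* of consecutive vehicles. Each block is optimal on $J$ given its states at the ends of $J$, so we treat one block at a time.

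The following variation will be used twice. Let $t_1<t_2<t_3$ with $t_3-t_2<\rho_i$. Let $h$ be the tent function supported on $[t_1,t_3]$ with $h(t_2)=1$. Then

$$\ddot h=\frac{\delta_{t_1}-\delta_{t_2}}{t_2-t_1}+\frac{\delta_{t_3}-\delta_{t_2}}{t_3-t_2},\qquad h+\rho_i\dot h\le0\ \text{ outside }[t_1,t_2]. \tag{6}$$

A *tent variation* adds to $p_i$ a small positive multiple of a fine mollification of $h$. It never decreases $w_{i+1}$, and it can decrease $w_i$ only near $[t_1,t_2]$.

### A. The Speed and Control Constraints

For a function $u$ on a set $E$, let $\operatorname{osc}_E u$ be the supremum of all $k$ for which there are points $s_1<r_1<s_2<\dots<r_{k-1}<s_k$ in $E$ with $\min_j u(s_j)>\max_j u(r_j)$. Let $K_0$ be this number for the acceleration of the HDV ahead of the block, or $0$ if there is none. Put

$$q=\lfloor T/\rho_*\rfloor+1,\qquad K'=K_0+N(2q+1),\qquad K_1=(N+1)K'.$$

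**Lemma 1.** *There is a set $E$ of full measure in $J$ such that $\operatorname{osc}_Eu_i\le K_1$ for every CAV $i$ of the block.*

*Proof. Step 1: reduction to continuous controls.* Loosen every inequality by $\varepsilon>0$, keeping the end states. The new problem has the same form and is strictly feasible. Its optimal cost is at most the original one, and weak limits of its solutions as $\varepsilon\to0$ are feasible. Hence these solutions converge in $L^2$ to the original solution, and almost everywhere along a sequence. A bound on osc passes to pointwise limits, so we may assume (5).

The jump of $\alpha_i\lambda_i$ at an interior time $t$ is $\rho_i\mu_i\{t\}+\eta_i^+\{t\}-\eta_i^-\{t\}$. An upward jump of $u_i$ thus requires $w_i(t)=0$ or $v_i(t)=v_{\max}$. It would give $w_i$ a concave corner at a minimum, or $v_i$ a convex corner at a maximum. A downward jump requires $v_i(t)=v_{\min}$, and would give $v_i$ a concave corner at a minimum. Therefore $u_i$ is continuous inside $J$. It suffices to bound the number $n_i(c)$ of components of $\{u_i>c\}$, uniformly in $c$.

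*Step 2: locating contacts.* Fix $i$, and write $u,v,w,\rho$ without the index. An interior zero of $w$ is a *contact*. Since $\dot w=0$ at contacts, any two contacts $s<t$ satisfy

$$\int_s^t(u_{i-1}-u)=\rho\,\big(u(t)-u(s)\big). \tag{7}$$

Call a component $(a,b)$ of $\{u>c\}$ *simple* if $c\ne0$, $[a,b]$ is interior to $J$, $b-a<\rho$, and $u$ does not change sign on it.

We claim that $a$ is then a contact. The speed is monotone on $[a,b]$, and $u(a)=u(b)=c\neq0$, so the speed bounds are inactive there. If $a$ is not a contact, apply the tent variation with $t_1=a$, $t_3=b$, and $t_2$ close to $a$. It raises $u$ near $a$ and $b$ and lowers it near $t_2$, where $u>c$. It is therefore admissible, and by (6) it reduces the cost. This proves the claim. In particular, a CAV with no vehicle ahead has no simple components.

Next, let $[x,y]$ be interior to $J$ with $y-x<\rho$, and suppose that $M=\max_{[x,y]}u$ exceeds $u(x)$ and $u(y)$. Then the first maximum point $r$ is a contact. Indeed, for $c'$ slightly below $M$, the component of $\{u>c'\}$ containing $r$ is simple, and its left end tends to $r$ as $c'\uparrow M$.

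*Step 3: counting.* Divide $J$ into $q$ equal windows, each shorter than $\rho$. Let $(a,b)$ and $(a',b')$ be simple components of $\{u>c\}$ in one window, with $a<a'$. Let $r_1\le r$ be the first maximum points of $u$ on $[a,b]$ and $[a,a']$, and put $M=u(r)$. By (7) on $[a,r_1]$, we have $u_{i-1}>c$ somewhere in $(a,r_1)$. By (7) on $[r,a']$,

$$\int_r^{a'}(u_{i-1}-c)\le(a'-r-\rho)(M-c)<0.$$

So $u_{i-1}$ passes from above $c$ to below $c$ within $(a,a')$. The windows therefore contain at most $n_{i-1}(c)+q$ simple components in total.

At most $q+1$ components cross a window boundary or reach an end of $J$. Any remaining component has $c<0$ and contains a component of $\{u>0\}$. For $c>0$ we obtain $n_i(c)\le n_{i-1}(c)+2q+1$, and so $n_i(c)\le K'$. Letting $c\downarrow0$ gives $n_i(0)\le K'$. For $c<0$ we obtain $n_i(c)\le n_{i-1}(c)+2q+1+K'$, and so $n_i(c)\le K_1$. ∎

Fix $i$ and a level $c$. Let $P$ be the open set of times having a neighborhood on which $\inf_Eu_i>c$. If $k$ points of $E\cap\{u_i>c\}$ are separated by points outside $P$, then $\operatorname{osc}_Eu_i\ge k$. Hence $P$ has at most $K_1$ components and contains all but finitely many points of $E\cap\{u_i>c\}$. The same argument applies to $-u_i$, whose osc is at most $K_1+1$. Thus $O(K_1)$ cuts leave intervals on which either $u_i=c$ almost everywhere, or $u_i-c$ has one sign and is locally bounded away from zero.

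We make these cuts for every CAV of the block and the HDV ahead of it, and for every level in

$$\mathcal A=\{0\}\cup\{u_{j,\min},u_{j,\max}: j\text{ a CAV}\}.$$

On a resulting interval, call a CAV *rigid* if its control is a constant in $\mathcal A$, and *free* otherwise. All constraints (2) are now settled. For a free CAV the speed is strictly monotone, and (2) holds with a positive margin on compact subintervals.

For a rigid CAV with $u_i=c$, the function $\ddot w_i=u_{i-1}-c$ vanishes identically or has a strict sign. Since $w_i\ge0$, one further cut settles $w_i$. Moreover, $w_i\equiv0$ forces $u_{i-1}\equiv c$. Hence **the constraint between a free CAV and a rigid follower is inactive.**

### B. The Rear-End Constraints of the Free CAVs

Let $j,\dots,l$ be a maximal run of free CAVs on an open interval $U$, and suppose that $w_{l+1}$ is absent or positive. This is automatic unless vehicle $l+1$ is an HDV. Vehicle $j-1$, if present, follows an exponential polynomial.

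If $w_j$ vanishes on an initial part of $U$, we cut at the end of the largest such part. On that part $p_j$ is an exponential polynomial, and we repeat the argument with the run $j+1,\dots,l$. After at most $N$ cuts, we may assume that $w_j$ is absent, or that every point of $U$ is preceded by a point of $U$ at which $w_j>0$.

**Lemma 2.** *In this situation $u_j,\dots,u_l$ are locally Lipschitz on $U$, and there are locally Lipschitz functions $m_j,\dots,m_l$ such that almost everywhere*

$$\alpha_i\dot u_i=m_i+\rho_i\mu_i,\qquad \dot m_i=\mu_{i+1}-\mu_i, \tag{8}$$

$$\mu_i=\frac{\alpha_i}{\rho_i^2}\,\phi_i\mathbf 1_{\{w_i=0\}}\ge0,\qquad \ddot w_i=\phi_i\mathbf 1_{\{w_i>0\}}, \tag{9}$$

*where $\phi_i=u_{i-1}-u_i-\rho_im_i/\alpha_i$. Here $\mu_{l+1}=0$, and $\mu_j=0$ if $w_j$ is absent.*

*Proof.* Let $\Gamma_i$ be the zero set of $w_i$ in $U$. For $h=(h_j,\dots,h_l)$ with components in $C_c^\infty(U)$, put $h_{j-1}=0$ and

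$$B_ih=h_{i-1}-h_i-\rho_i\dot h_i,\qquad F(h)=\sum_i\alpha_i\int u_i\ddot h_i .$$

Given $[a,b]\subset U$, we construct a variation $h^0$ with $B_ih^0>0$ on $[a,b]$ for all $i$. It will satisfy $B_ih^0\ge0$ everywhere, except for $i=j$ on a compact set where $w_j$ is positive or absent.

If $l>j$, take $h_l^0=0$ and choose $h_{l-1}^0,\dots,h_{j+1}^0$ successively large enough. Then take $h_j^0=Me^{-t/\rho_j}\chi$, where $\chi\in C_c^\infty(U)$ is nonnegative. We require $\chi$ to increase only on a short, sufficiently early interval disjoint from $\Gamma_j$, and to satisfy $\chi>0>\dot\chi$ on $[a,b]$ and on the supports already used. Since $B_jh^0=-M\rho_je^{-t/\rho_j}\dot\chi$, a large $M$ suffices.

Suppose that $h$ is supported in $[a,b]$ and $B_ih\ge0$ on $\Gamma_i$ for all $i$. Then $h+\delta h^0$ is an admissible direction for every $\delta>0$, so $F(h)\ge0$. Thus $F$ defines a positive linear functional on the subspace $\{(B_ih|_{\Gamma_i})_i\}$ of $\prod_iC_c(\Gamma_i)$. Every element of the product is dominated by an element of this subspace. By the Kantorovich theorem [17], a positive functional on such a subspace extends positively to the whole space. The Riesz theorem then gives nonnegative Radon measures $\mu_i$ on $\Gamma_i$ with

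$$\alpha_i\ddot u_i=\mu_{i+1}-\mu_i+\rho_i\dot\mu_i .$$

Put $m_i=\alpha_i\dot u_i-\rho_i\mu_i$. Then (8) holds in distributions, $m_i$ is locally of bounded variation, and $\ddot w_i=\phi_i-\rho_i^2\mu_i/\alpha_i$. So $\dot w_i$ can only jump downward, and both of its one-sided limits vanish on $\Gamma_i$, where $w_i$ is minimal. Off $\Gamma_i$ we have $\ddot w_i=\phi_i$. Considering the first and last point of $\Gamma_i$ in $[s,t]$ gives $|\dot w_i(t)-\dot w_i(s)|\le\int_s^t|\phi_i|$. Hence $\dot w_i$ is locally Lipschitz, and $\ddot w_i=0$ almost everywhere on $\Gamma_i$. This proves (9), and the regularity follows from (8). ∎

Equations (8)–(9) form a switched linear system. Switching bounds are known for piecewise analytic and piecewise affine systems [13], [14]. The next lemma is an explicit bound in that spirit, which uses only a differential inequality. All norms in it are maximum norms or the induced matrix norms.

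**Lemma 3.** *Let $U$ be an open interval of length at most $1$, and let $z:U\to\mathbb R^n$ be locally Lipschitz. Suppose that $|\dot z-Az|\le\Lambda|Gz|$ almost everywhere, where $\|A\|,\|G\|\le\Lambda$ and $\Lambda\ge2$. Then either $Gz\equiv0$, or $U$ can be cut into at most $(n\Lambda)^{c_0n}$ open intervals on each of which some component of $Gz$ has no zero. Here $c_0$ is an absolute constant.*

*Proof.* Put $y_k=GA^kz$ and $R=(1+\Lambda)^{n+1}$. The hypothesis and the Cayley–Hamilton theorem give

$$|\dot y_k-y_{k+1}|\le R|y_0|\quad(k<n),\qquad |y_n|\le R\max_{k<n}|y_k|. \tag{10}$$

A compact interval has *rank* $0$ if every component of $y_0$ has a zero in it. It has rank $k$ if it contains $2k+1$ disjoint intervals of rank $k-1$. Let $r_0=(6\cdot5^nn!\,R)^{-1}$. We show by induction on $k<n$ that every interval $X$ of rank $k$ and length $|X|\le r_0$ satisfies

$$\|y_k\|_X\le2|X|\,\|y_{k+1}\|_X, \tag{11}$$

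where $\|\cdot\|_X$ is the supremum over $X$. For $k=0$, this follows from $\|y_0\|_X\le|X|(\|y_1\|_X+R\|y_0\|_X)$.

Let $k\ge1$ and fix a component. Choose zeros $\tau_0<\dots<\tau_k$ of this component of $y_0$ in $X$ such that each $[\tau_s,\tau_{s+1}]$ has rank $k-1$. Let $a_{e,s}$ be the mean of the same component of $y_e$ against the B-spline of unit integral with knots $\tau_s,\dots,\tau_{s+e}$. For $e=0$ this is evaluation at $\tau_s$, so $a_{0,s}=0$. With $X'=[\tau_s,\tau_{s+e+1}]$, the recursion for divided differences and (10) give

$$|a_{e+1,s}|\le\frac{e+1}{|X'|}\,|a_{e,s+1}-a_{e,s}|+R\|y_0\|_{X'} .$$

The cases of (11) below $k$ apply on $X'$. Induction on $e$ therefore yields

$$|a_{e,s}|\le C_e\|y_{e-1}\|_{[\tau_s,\tau_{s+e}]}\qquad(1\le e\le k),$$

with $C_1=R$ and $C_{e+1}=4(e+1)C_e+R$. In particular, $C_e\le5^ee!\,R$. Since $a_{k,0}$ is a mean value and the component was arbitrary,

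$$\|y_k\|_X\le C_k\|y_{k-1}\|_X+|X|\big(\|y_{k+1}\|_X+R\|y_0\|_X\big)\le\tfrac12\|y_k\|_X+|X|\,\|y_{k+1}\|_X .$$

This proves (11).

If some interval of length at most $r_0$ has rank $n-1$, then (10) and (11) force $y_0=\dots=y_{n-1}=0$ on it. Gronwall's inequality then gives $y_0\equiv0$ on $U$.

Otherwise, $U$ contains at most $(1+1/r_0)(2n-1)!!$ disjoint intervals of rank $0$. Starting at the left end $x_0$ of $U$, let $x_{s+1}$ be the largest point such that some component has no zero in $(x_s,x_{s+1})$. We have $x_{s+1}>x_s$, since otherwise there would be infinitely many disjoint intervals of rank $0$. Each $(x_s,x_{s+1}]$ except the last contains an interval of rank $0$, which gives the bound. ∎

We now settle the constraints of the run. Cut $U$ into intervals of length at most $1$. Let $z$ collect the pairs $(u_i,m_i)$ and the state of a linear system that generates $u_{j-1}$. Let $S$ be the set of constraints not yet known to be settled.

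For $i\notin S$, (9) makes $\mu_i$ a fixed linear function of $z$. For $i\in S$, it gives $|\mu_i|\le\alpha_i\rho_i^{-2}|\phi_i|$. So Lemma 3 applies to (8) with $Gz=(\phi_i)_{i\in S}$. On each resulting interval, one of the following holds.

1. All $\phi_i$ with $i\in S$ vanish identically. Then the corresponding $w_i$ are affine and nonnegative, hence settled.
2. Some $\phi_i$ with $i\in S$ is negative. By (9), the zero set of $w_i$ has measure zero and $w_i$ is strictly concave. Hence $w_i>0$.
3. Some $\phi_i$ with $i\in S$ is positive. Then $w_i$ is convex, so its zero set is an interval or empty. Two cuts settle it.

In each case $S$ shrinks. After at most $N$ rounds, all constraints of the run are settled, on at most $\big(3(n\Lambda)^{c_0n}\big)^N$ intervals.

### C. An HDV Follows a Single CAV

By the hypothesis of Theorem 1, a block followed by an HDV consists of one CAV $i$. Put

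$$g=p_{i+1}+\gamma_{i+1}+\rho_{i+1}v_{i+1},\qquad Z=w_{i+1}=p_i-g .$$

If the CAV is rigid, then $\ddot Z=c-\ddot g$, and a bounded number of cuts settles $Z$.

Suppose that it is free. Let $W=p_{i-1}-\gamma_i-g-\rho_i\dot g$, so that $w_i=W-Z-\rho_i\dot Z$. If no vehicle is ahead, the statements about $W$ and $w_i$ are to be omitted. Cut so that $|U|<\rho_i$ and each of the exponential polynomials $W$ and $g^{(4)}$ vanishes identically or nowhere on $U$.

Call a component $(a,b)$ of $\{Z>0\}$ with $a,b\in U$ a *gap*. We show that there is at most one gap. At the ends of a gap $Z=\dot Z=0$, so $W=w_i\ge0$ there. Hence $W\ge0$ on $U$.

*Case 1: $g^{(4)}\ge0$.* Replacing $p_i$ by $p_i-\varepsilon Z$ on a gap changes $w_i$ into $(1-\varepsilon)w_i+\varepsilon W\ge0$, and is admissible for small $\varepsilon$. The derivative of the cost is $-\alpha_i\int_a^b(\ddot Z^2+g^{(4)}Z)<0$. So there is no gap.

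*Case 2: $g^{(4)}<0$.* Suppose that a gap $(a,b)$ is followed by another. Let $r$ minimize $\dot Z$ on $[a,b]$. Then $\dot Z(r)<0$ and $Z(r)\le(b-r)|\dot Z(r)|<\rho_i|\dot Z(r)|$, so $w_i(r)>0$.

No constraint is active near $r$, so $u_i$ is affine there and $\ddot Z$ is strictly convex. As $\ddot Z(r)=0$ and $\dddot Z(r)\ge0$, there are $t_1<t_2$ just after $r$ with $0<\ddot Z(t_1)<\ddot Z(t_2)$. The second gap contains a Lebesgue point $t_3$ of $\ddot Z$ with $\ddot Z(t_3)<0$. The tent variation is admissible, and by (6)

$$\int u_i\ddot h=\int\ddot Z\ddot h+\int g^{(4)}h<0,$$

which contradicts optimality.

Four cuts therefore settle $Z$. Where $Z\equiv0$, the constraint $w_i=W$ is settled. Where $Z>0$, Section III-B applies.

### D. The Optimal Control on Each Arc

All constraints are now settled. The vehicles split into *platoons*, that is, maximal groups $a,\dots,b$ linked by active rear-end constraints. Within a platoon,

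$$p_{i-1}=\gamma_i+(1+\rho_iD)p_i . \tag{12}$$

*1) The platoon contains an HDV, or a CAV with an active speed or control bound.* The trajectory of that vehicle is prescribed or has constant acceleration. Equation (12) gives the vehicles ahead of it by differentiation, and those behind it by solving first-order linear equations.

*2) The platoon contains neither.* Put $Q_i(D)=\prod_{e=i+1}^b(1+\rho_eD)$, so that $u_i=Q_i(D)u_b$. For any test function $h$, the variation $p_i+\varepsilon Q_i(D)h$ is admissible for small $\varepsilon$ of either sign. Hence

$$\sum_{i=a}^b\alpha_i\prod_{e=i+1}^b(1-\rho_e^2D^2)\,\ddot u_b=0 . \tag{13}$$

For a platoon of $\nu$ vehicles with equal weights and headway $\rho$, this becomes $(1-\rho^2D^2)^\nu u_b=u_b$, and so

$$u_b(t)=A_0+B_0t+\sum_{k=1}^{\nu-1}\big(A_ke^{s_kt}+B_ke^{-s_kt}\big),\qquad \rho^2s_k^2=1-e^{2\pi\mathrm ik/\nu}. \tag{14}$$

The case $\nu=1$ is the unconstrained arc of [1].

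All trajectories are thus exponential polynomials. None of our bounds on the number of cuts depends on the entry or exit data of the CAVs.

At full penetration, take $\rho_*$ as the unit of time and normalize $\min\alpha_i=1$. Section III-A makes $O(N^5q)$ cuts in total. In Section III-B we have $n\le2N$, and $\Lambda$ depends only on the two ratios in the theorem. Each interval is thus divided into at most $(2N)^{O(N^2)}$ arcs. This proves Theorem 1. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, the feasible values of $(t_i^0,v_i^0,t_i^f)_{i\text{ CAV}}$ form finitely many analytic cells. On each cell, the end points of the arcs and the coefficients of the trajectories can be chosen as analytic functions of these data.*

*Proof.* All the formulas above lie in one finite-dimensional space of entire functions. The solution therefore minimizes the cost among trajectories described by $K$ cut points in $[0,T]$ and finitely many coefficients. Feasibility and cost are definable in the o-minimal structure $\mathbb R_{\rm an}$. In that structure, a definable family of nonempty sets has a definable selection, and a definable map is analytic on each cell of a finite partition [18]. ∎

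**Remark 1.** The proof is local in time, so a condition on a position at a given instant only adds one cut at the outset. Suppose that an upper level also optimizes the crossing order and the times at which the CAVs enter and leave the merging zone. By freezing these at their optimal values, we see that under the same hypotheses any optimum of the combined problem has a bounded number of arcs.

## IV. Chattering under Partial Penetration

Let vehicles 1 and 2 be CAVs and let vehicle 3 be an HDV. We take a sufficiently long horizon $\mathcal T$, with the origin of time in its interior, and regard

$$\theta=(t_1^0,t_2^0,v_1^0,v_2^0,t_1^f,t_2^f,p_3)\in\mathbb R^6\times C^9(\mathcal T)$$

as the data. The HDV is in the zone while $0\le p_3\le L$.

**Theorem 2.** *Fix any weights, bounds, standstill distances, and positive headways such that*

$$L>\gamma_2+\gamma_3+(\rho_2+\rho_3)v_{\min}. \tag{15}$$

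*There is a nonempty open set of data $\theta$ for which (4) is strictly feasible and the set $\{w_3=0\}$ of its solution has infinitely many components. This open set contains data with polynomial $p_3$.*

Write $\rho=\rho_2$, $g=p_3+\gamma_3+\rho_3v_3$, and $Z=w_3=p_2-g$. Define

$$\mathcal M=\alpha_1\rho^2D^6-(\alpha_1+\alpha_2)D^4,\qquad f=-\mathcal Mg .$$

On an interval where $w_2=0$ and the bounds (2) are inactive, (5) and (12) give $\mu_2=\alpha_1(1+\rho D)p_2^{(4)}$ and $\mu_3=-\mathcal Mp_2$. Hence

$$\mathcal MZ=f-\mu_3,\qquad Z\ge0,\qquad \mu_3\ge0,\qquad Z\mu_3=0. \tag{16}$$

With $\kappa=\rho^{-1}\sqrt{1+\alpha_2/\alpha_1}$, the impulse response of $\mathcal M$ is

$$k(t)=\frac{\sinh\kappa t-\kappa t-(\kappa t)^3/6}{\alpha_1\rho^2\kappa^5}.$$

It is positive for $t>0$ and of order $t^5$ at zero. The proof has four steps.

### A. A Reference Solution

By (15), we can choose $\bar v\in(v_{\min},v_{\max})$ and $\ell>0$ with $L/\bar v>\tau_2+\tau_3+4\ell$, where $\tau_i=\rho_i+\gamma_i/\bar v$. Put $t_*=-2\ell-\tau_3$ and $\mu_3=\varepsilon t^2\mathbf 1_{[-\ell,\ell]}$. For $t\ge t_*$ define

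$$p_2(t)=\bar v(t-t_*+\delta)-\int_t^\infty k(s-t)\mu_3(s)\,ds,\qquad p_1=\gamma_2+(1+\rho D)p_2,$$

where $\delta,\varepsilon>0$ are chosen below. Then $\mathcal Mp_2=-\mu_3$, and

$$\mu_2(t):=\alpha_1p_1^{(4)}(t)=\frac1{\rho^2}\int_t^\infty\Big(\rho\cosh\kappa(s-t)-\frac{\sinh\kappa(s-t)}{\kappa}\Big)\mu_3(s)\,ds .$$

Since $\rho\kappa>1$, we have $\mu_2>0$ on $[t_*,\ell)$.

For $t<t_*$, put $\mu_2=0$ and continue $p_1,p_2$ as cubics, keeping $p_i$, $v_i$, $u_i$, and the quantities $m_i$ of (8) continuous. Then $\ddot w_2(t_*^-)=\rho^2\mu_2(t_*)/\alpha_2>0$. The function $w_2/\varepsilon$ depends on neither $\varepsilon$ nor $\delta$. Fix $\delta<\min(\ell,\tau_3)$ such that $w_2>0$ on $[t_*-2\delta,t_*)$.

Let $g$ be the exponential polynomial that equals $p_2$ on $[-\ell,\ell]$, so that $f=\varepsilon t^2$. Let $p_3$ solve $p_3+\rho_3\dot p_3=g-\gamma_3$ and differ from a uniform motion by $O(\varepsilon)$. For $t>t_*$ we have $\mathcal MZ=\varepsilon t^2\mathbf 1_{\{|t|>\ell\}}$. Since $k$ is positive and $\mathcal M$ is invariant under time reversal, $Z>0$ at all such times outside $[-\ell,\ell]$.

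Read off the entry and exit data from these trajectories. For small $\varepsilon$, which we now fix, the bounds (2) are strict and

$$t_1^0<t_2^0,\qquad t_*-2\delta<t_2^0<t_*<t_3^0<-\ell<\ell<t_1^f<t_2^f,$$

because these inequalities hold at $\varepsilon=0$. Call the resulting data $\theta_0$.

The controls vanish for $t\ge\ell$. Hence, for any admissible $p+h$, integration by parts gives

$$\sum_{i=1}^2\alpha_i\int u_i\ddot h_i=\int(h_1-h_2-\rho\dot h_2)\mu_2+\int h_2\mu_3\ge0 .$$

By convexity, $(p_1,p_2)$ is the solution for $\theta_0$.

The problem is also strictly feasible. Take $h_2\in C_c^\infty(t_2^0,t_2^f)$, positive on $[-\ell,\ell]$ and equal to $-1$ near $t_1^f$. Take $h_1=M(t-t_1^0)^2(t_1^f-t)$, with $M$ so large that $h_1>h_2+\rho\dot h_2$ on $[t_*,t_1^f]$. Then $p+\sigma h$ is strictly feasible for all small $\sigma>0$.

### B. The Two CAVs Remain at the Minimum Safe Distance

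Let $\theta\to\theta_0$. After adding small quadratic polynomials to meet the boundary conditions, each trajectory $p+\sigma h$ remains strictly feasible. So (5) holds, and the upper limit of the optimal costs is at most the reference cost. Weak limits of the optimal controls, extended by zero, are feasible for $\theta_0$. By uniqueness, the controls converge in $L^2$ to the reference controls. Positions and speeds converge uniformly, so the speed bounds are inactive.

On $(-\ell,\ell)$, put $\Psi=\alpha_2\lambda_2+\alpha_1(\lambda_1-\rho\dot\lambda_1)$. By (5),

$$\alpha_1\ddot\lambda_1=\mu_2\ge0,\qquad\ddot\Psi=\mu_3\ge0 .$$

The reference controls lie strictly within their bounds, so $\lambda_1$ and $\lambda_2$ converge to them in measure. Convex functions that converge in measure to a $C^1$ function converge locally uniformly, together with their one-sided derivatives. We apply this first to $\lambda_1$ and then to $\Psi$. It follows that $\lambda_1$, $\lambda_2$, and $m_2=\dot\Psi-\alpha_1\dot\lambda_1$ converge locally uniformly.

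On any compact subinterval, the control bounds are therefore eventually inactive, and $\phi_2$ converges uniformly to its positive reference value. The last paragraph of the proof of Lemma 2 gives $\ddot w_2=\phi_2\mathbf 1_{\{w_2>0\}}$. Thus $w_2$ is convex, and $\ddot w_2\ge c>0$ wherever $w_2>0$. On an interval of length $d$ without zeros, this forces $\max w_2\ge cd^2/8$.

Since $w_2\to0$ uniformly, it has zeros on both sides of $I'=[-3\ell/4,3\ell/4]$. By convexity it vanishes on $I'$. Consequently, (16) holds on $I'$ for all $\theta$ near $\theta_0$. Moreover, $\rho\dot u_2=u_1-u_2$ there, so $Z\to0$ in $C^3(I')$.

### C. The HDV Constraint Is Active on Two Intervals

We use an energy method for compact support, as in Bernis [15], with a De Giorgi iteration. Let $X_r$ be the interval of radius $r\in[\ell/8,\ell/4]$ centered at $\ell/2$. For $\theta$ near $\theta_0$, $f$ has a fixed positive lower bound on $X_{\ell/4}$. Put

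$$\mathcal E(r)=\int_{X_r}(\dddot Z^{\,2}+Z)\,dt,$$

which we may assume is at most $1$.

For $r<R$, take a cutoff $\chi\ge0$ that equals $1$ on $X_r$ and is supported in $X_R$. Testing (16) with $\chi Z$ gives

$$\alpha_1\rho^2\int\dddot Z\,D^3(\chi Z)+(\alpha_1+\alpha_2)\int\ddot Z\,D^2(\chi Z)+\int f\chi Z=0 .$$

Therefore

$$\mathcal E(r)\le C(R-r)^{-3}\|Z\|_{H^3(X_R)}\|Z\|_{H^2(X_R)} .$$

On $X_R$ we have $\|Z\|_{H^3}\le C\mathcal E(R)^{1/2}$, and the Gagliardo–Nirenberg inequality gives $\|Z\|_{H^2}\le C\|Z\|_{L^1}^{2/7}\|Z\|_{H^3}^{5/7}$. Hence

$$\mathcal E(r)\le C(R-r)^{-3}\mathcal E(R)^{8/7},$$

with $C$ independent of $\theta$.

The numbers $\mathcal E_n=\mathcal E\big((1+2^{-n})\ell/8\big)$ thus satisfy $\mathcal E_{n+1}\le C8^n\mathcal E_n^{8/7}$. If $\mathcal E_0\le C^{-7}8^{-49}$, induction gives $\mathcal E_n\le8^{-7n}\mathcal E_0$. By Section IV-B, this condition holds near $\theta_0$. So $Z$ vanishes on an interval around $\ell/2$. The same argument applies around $-\ell/2$.

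### D. Finitely Many Arcs Cannot Connect These Intervals

Consider the open set of data near $\theta_0$ for which $f(0)<0$. It is nonempty, because replacing the reference $p_3$ by $p_3-\sigma t^4$ lowers $f$ by $24\sigma(\alpha_1+\alpha_2)$. It contains data with polynomial $p_3$, because polynomials are dense in $C^9$.

For these data, $f$ is $C^2$-close to $\varepsilon t^2$. So it has exactly two zeros $s_1<s_2$ in $I'$, both in $(-\ell/4,\ell/4)$. It is negative between them and positive elsewhere in $I'$.

Suppose that $\{Z=0\}$ has finitely many components. The function $Z$ cannot vanish on a subinterval of $(s_1,s_2)$, since (16) would give $\mu_3=f<0$ there. By Section IV-C, there are thus $a\le s_1$ and $b\ge s_2$ such that $Z$ vanishes just before $a$ and just after $b$, and has finitely many zeros in $(a,b)$.

From $a$ up to the next zero, (16) gives

$$Z(t)=-\mu_3\{a\}\,k(t-a)+\int_a^tk(t-s)f(s)\,ds .$$

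The integral is $O((t-a)^6)$, whereas $k(t-a)$ is of order $(t-a)^5$. So $Z\ge0$ forces $\mu_3\{a\}=0$. The integral is positive for $a<t\le s_1$, so $Z$ has no zero in $(a,s_1]$. Reversing time, $\mu_3\{b\}=0$ and $Z$ has no zero in $[s_2,b)$. The restriction of $\mu_3$ to $[a,b]$ is therefore carried by $[s_1,s_2]$.

Let $\psi(t)=(t-s_1)(t-s_2)$. Since $\mathcal M\psi=0$ and $Z$ vanishes just outside $[a,b]$, testing (16) with $\psi$ yields

$$\int_a^b\psi f\,dt=\int_{[a,b]}\psi\,d\mu_3 .$$

The left side is positive, because $\psi$ and $f$ have the same sign. The right side is nonpositive. This contradiction proves Theorem 2. ∎

In a longer lane, the other vehicles can be scheduled so that they do not share the zone with these three. Combining the two theorems gives the following classification.

**Corollary 2.** *Let Assumption 1 hold, and let the analogue of (15) hold for every three consecutive vehicles. For a given ordering of CAVs and HDVs, the solution of (4) has finitely many arcs for all horizons and all feasible data if and only if no HDV directly follows two consecutive CAVs.*

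## V. Concluding Remarks and Discussion

We determined when a solution made of finitely many arcs, as sought in [1] for one vehicle, exists for the system as a whole. At full penetration it always does. Its arcs include the collective motions (13)–(14), which do not arise when a vehicle takes its predecessor as given. One vehicle with a prescribed trajectory behind two CAVs can destroy this structure, and the failure persists under small changes of the data.

The bound in Theorem 1 grows rapidly with $N$, and we do not claim that it is sharp. Section III-A gives a polynomial bound for the junction points of the speed and control constraints. Whether the rear-end constraints of the joint problem admit one remains open. Our HDVs do not react to the CAVs, and it would be of interest to know which car-following laws preserve the classification.
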